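# THE FACTOR TWO LIMIT FOR CHORDWISE IMPROVED CONFIDENCE SETS FOR A MULTIVARIATE NORMAL MEAN

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shinozaki (1989) improved the usual confidence sphere for a $p$-variate normal mean by moving its chords towards the origin. His method preserves the conditional coverage given the component of the data orthogonal to the mean. We show that any set preserving this conditional coverage has expected volume at least $(1-2\log 2/c^2)^{p/2}$ times that of the sphere, whenever the radius $c$ satisfies $c^2>2\log2$. At a fixed confidence coefficient this factor tends to $1/2$ as $p\to\infty$. We then give a closed-form chi-square pivot whose sets belong to this class, have convex acceptance regions, and are smaller than the sphere for every observation, every level and every $p\ge3$. As $p\to\infty$ they attain the bound and are optimal in the class under all centered isotropic normal priors simultaneously. Their limiting volume curve is found explicitly.

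*Key words and phrases:* Stein effect, conditional coverage, volume lower bound, exact pivot.

## 1. Introduction

Suppose that $X\sim N_p(\theta,I)$. The usual confidence set is

$$C^0(X)=\{\eta:\|\eta-X\|\le c\},\qquad P\{\chi_p^2\le c^2\}=1-\alpha .$$

For another confidence set $C$, let $v(C,X)$ be the ratio of the volume of $C(X)$ to that of $C^0(X)$. We seek sets with coverage at least $1-\alpha$ for all $\theta$ and with $v(C,X)<1$ for all $X$.

Following Stein (1962), Brown (1966) and Joshi (1967) proved that $C^0$ is inadmissible for $p\ge3$. Hwang and Casella (1982) gave explicit spheres with the same volume and higher coverage. Sets of reduced volume were studied by Berger (1980), Casella and Hwang (1983), Samworth (2005), Efron (2006) and Abeysekera and Kabaila (2017), with partly numerical support. Tseng and Brown (1997) obtained sets with exact coverage, and verified the volume reduction by a combination of analysis and computation.

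Shinozaki (1989) gave a fully analytic construction with exact coverage and smaller volume for all $p\ge3$. It treats each chord of $C^0(X)$ on a line through the origin as a separate one-dimensional problem. The gains are modest for large $p$, as Casella and Hwang (2012) note in their survey. For $p=10$, $1-\alpha=0.9$ and $X=0$, Shinozaki's volume ratio is $.652$, against $.078$ for Berger's set. He suggested that a different shrinkage function might do better, and he also asked whether his acceptance regions are convex.

Here we determine how far the chordwise method can go. In Section 2 we show that every set it produces contains the sphere about $X$ of squared radius $c^2-2\log2$. The corresponding bound on expected volume holds for sets of any shape that preserve the conditional coverage on chords. In Section 3 we construct an explicit chordwise improvement with convex acceptance regions. In Section 4 we show that, for fixed $\alpha$ and $p\to\infty$, its volume ratio is $\rho(p/\|X\|)+o(1)$ uniformly in $X$, where

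$$\rho(\lambda)=\frac1{2\lambda}\,E\,\Phi^{-1}\!\left\{\frac{\Phi(Z+\lambda)+\Phi(Z+3\lambda)}2\right\},\qquad \rho(0)=1,\quad\rho(\infty)=\tfrac12. \tag{1.1}$$

Here $Z$ is standard normal, with distribution function $\Phi$ and density $\phi$. We also show that this curve is optimal within the class. Section 5 shows that the factor two can be exceeded by shrinking in many directions at once. Section 6 returns to Shinozaki's own sets.

The one-dimensional test that we use is due to Pratt (1963). Its closed-form $p$-value is due to Hoff (2022), who also observed that it can be as small as half the usual $p$-value. Brown, Casella and Hwang (1995) developed Pratt's approach in several dimensions, and our shift has the form used by Tseng and Brown (1997). To our knowledge the lower bound, the dominance theorem and the curve (1.1) are new.

## 2. Chordwise valid sets and a lower bound for their volume

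For $\eta\ne0$ put

$$t=\|\eta\|,\quad u=\eta/t,\quad x=u'X,\quad w=x-t,\quad Y=X-xu,\quad z=\|Y\|,\quad D=(c^2-z^2)_+^{1/2}.$$

Then $\|X-\eta\|^2=z^2+w^2$, and $2D$ is the length of the chord of $C^0(X)$ on the line spanned by $\eta$. When $\theta=\eta$, the variable $w$ is standard normal and independent of $Y$. The conditional coverage of $C^0$ given $Y$ is therefore $2\Phi(D)-1$.

We call a jointly measurable confidence set $C$ *chordwise valid* if

$$P_\eta\{\eta\in C(X)\mid Y\}\ge2\Phi(D)-1\quad\text{a.s., for every }\eta\neq0. \tag{2.1}$$

We say that it is of *interval type* if, for every $\eta\ne0$ and every $Y$ with $z<c$, the values of $w$ for which $\eta\in C(X)$ form an interval of standard normal probability at least $2\Phi(D)-1$.

Shinozaki's set $C_{f,g}$ moves the near and far ends of each chord by increasing functions $f(\cdot\,;D)$ and $g(\cdot\,;D)$. It accepts the interval

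$$g^{-1}(t;D)-t-D\le w\le f^{-1}(t;D)-t+D .$$

His coverage criterion, inequality (2.3) of his paper, says exactly that this interval has the required probability. Every set obtained by his method is thus chordwise valid and of interval type.

The proofs of all lemmas are in the Appendix.

**LEMMA 2.1.** *If $D^2\ge2\log2$ and $d=(D^2-2\log2)^{1/2}$, then $\Phi(-d)>2\Phi(-D)$.*

Assume that $c^2>2\log 2$ and let

$$C^-(X)=\{\eta:\|\eta-X\|^2\le c^2-2\log2\}.$$

A point $\eta\ne0$ belongs to $C^-(X)$ if and only if $D^2\ge2\log2$ and $|w|\le d$. An interval that omits a point of $[-d,d]$ omits a half-line of probability at least $\Phi(-d)$. By Lemma 2.1 its probability is less than $2\Phi(D)-1$. Hence a set of interval type contains $C^-(X)\setminus\{0\}$. At $X=0$ we have $D=c$ and $w=-t$, and the same argument shows that it contains all $\eta$ with

$$0<t<q=\Phi^{-1}\{2\Phi(c)-1\}.$$

Now let $C$ be any chordwise valid set, and fix $\theta$ and $\eta\ne0$. Under $\theta$, the variable $w$ is $N(m,1)$ with $m=u'\theta-t$. It is independent of $Y$, and the law of $Y$ is equivalent to its law under $\eta$. For almost every $Y$ with $D^2\ge2\log2$, the accepted values of $w$ have $N(0,1)$ probability greater than $\Phi(d)$. By the Neyman–Pearson lemma their $N(m,1)$ probability is at least

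$$\Phi(d-|m|)\ge P_\theta\{|w|\le d\mid Y\}.$$

Thus $P_\theta\{\eta\in C(X)\}\ge P_\theta\{\eta\in C^-(X)\}$. Integration over $\eta$ gives the expected volume, as in Pratt (1961). This proves the following theorem.

**THEOREM 2.1.** *Let $c^2>2\log2$ and let $C$ be chordwise valid.*

(a) *For every $\theta$,*

$$E_\theta\,v(C,X)\ge\left(1-\frac{2\log2}{c^2}\right)^{p/2}. \tag{2.2}$$

(b) *If $C$ is of interval type, then $C(X)\supset C^-(X)\setminus\{0\}$ for every $X$. In particular, the bound in (2.2) holds for $v(C,X)$ itself. Moreover $v(C,0)\ge(q/c)^p$.*

The bound in (2.2) is at least $\exp\{-p\log2/(c^2-2\log2)\}$. It is therefore at least $1/2$ whenever $c^2\ge p+2\log2$, which covers all entries of Shinozaki's tables. For fixed $\alpha$ it tends to $1/2$, since $c^2/p\to1$.

The proof of (2.2) does not use the fact that $u$ is radial. It applies to any choice of unit vectors $u(\eta)$, with $w=u'(X-\eta)$ and $Y=X-\eta-wu$. Changing the direction of the chords therefore does not help.

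## 3. An exact pivot with smaller volume at every level

For $m\ge0$ define the odd increasing function

$$W_m(y)=\Phi^{-1}\left\{\frac{\Phi(y+m)+\Phi(y-m)}2\right\},$$

and let $L=L(D,m)=W_m^{-1}(D)$. Thus

$$\Phi(L+m)+\Phi(L-m)=2\Phi(D). \tag{3.1}$$

Equation (3.1) says that $P\{|Z-m|\le L\}=P\{|Z|\le D\}$. Consequently $W_m(Z-m)^2\sim\chi_1^2$.

Given a continuous function $\mu\ge0$, put

$$S_\mu(\eta,X)=z^2+\big[W_{\mu(t)}\{w-\mu(t)\}\big]^2,\qquad C_\mu(X)=\{\eta:S_\mu(\eta,X)\le c^2\},$$

with $S_\mu(0,X)=\|X\|^2$. Then $S_\mu(\theta,X)\sim\chi^2_p$ for every $\theta$. The set $C_\mu$ is of interval type, and (2.1) holds with equality. We write $S^*$ and $C^*$ for the choice

$$\mu(t)=\frac{(p-2)\,t}{p+t^2},\qquad p\ge3, \tag{3.2}$$

which is used in the rest of this section.

**LEMMA 3.1.** *The function $W_m$ is convex on $[0,\infty)$.*

It follows that $W_m^2$ is convex on the line, so $S^*(\eta,X)$ is convex in $X$.

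We compare volumes ray by ray, using the measure $\nu(dt)=t^{p-1}dt$ on $(0,\infty)$. Rays with $z>c$ meet neither set, and those with $z=c$ form a null set. So fix a ray with $D>0$, and write

$$T(m)=\tanh(mL),\qquad A(m)=L+m,\qquad B(m)=L-m.$$

Differentiating (3.1) in $m$ gives

$$L'=T,\qquad A'=1+T\in[1,2),\qquad B'=-(1-T)\in[-1,0). \tag{3.3}$$

Also $A(0)=B(0)=D$. The point $tu$ belongs to $C^*(X)$ if and only if

$$t-B(\mu(t))\le x\le t+A(\mu(t)). \tag{3.4}$$

Put $b=p-2$. Since $\mu'\ge-b/(8p)$, both outer members of (3.4) increase strictly in $t$. They start at $-D$ and $D$, respectively, and tend to infinity.

If $x\le-D$, neither set meets the ray. If $-D<x\le D$, the section of $C^0(X)$ is $(0,x+D]$, while that of $C^*(X)$ is $(0,t_+]$ with $t_+=x+B(\mu(t_+))<x+D$.

There remains the case $x>D$. The two sections are now $[x-D,x+D]$ and $[t_-,t_+]$, where

$$t_-=x-A(\mu_-)>0,\qquad t_+=x+B(\mu_+),\qquad \mu_\pm=\mu(t_\pm).$$

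We first move both ends using a common value of $m$, and then account for the difference between $\mu_-$ and $\mu_+$. Let

$$s(m)=x-A(m),\qquad r(m)=x+B(m),\qquad H(m)=\frac{2r^bs^b}{r^b+s^b}.$$

These functions are positive and decreasing on $[0,\mu_-]$. Put

$$m_0=\min(\mu_-,\mu_+),\qquad K=p\,m_0\,H(m_0)\,L(D,m_0)>0 .$$

**LEMMA 3.2.** $\ \nu[x-D,x+D]-\nu[s(m_0),r(m_0)]\ge K$.

**LEMMA 3.3.** *If $\mu_+<\mu_-$, then $\nu[t_-,s(m_0)]\le 32K/(9p+6)$.*

If $\mu_+\ge\mu_-$, then $[t_-,t_+]\subset[s(m_0),r(m_0)]$, and Lemma 3.2 suffices. Otherwise $[t_-,t_+]$ is the union of $[t_-,s(m_0)]$ and $[s(m_0),r(m_0)]$. Since $9p+6\ge33$, the two lemmas give $\nu[t_-,t_+]<\nu[x-D,x+D]$. Integrating over directions, we obtain the following theorem.

**THEOREM 3.1.** *Let $p\ge3$. For every $c>0$, the set $C^*$ has the same coverage probability as $C^0$ for all $\theta$, and $v(C^*,X)<1$ for all $X$. Its acceptance regions $\{X:\theta\in C^*(X)\}$ are convex.*

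The pivot $S^*$ does not involve $c$, so these sets are nested in the level. Membership can be checked without solving any equation.

The set $C^*$ has Shinozaki's form, with $f^{-1}(t;D)=t+A(\mu(t))-D$ and $g^{-1}(t;D)=t-B(\mu(t))+D$. His requirement that tangent points stay fixed concerns only $D=0$, and can be met by a change on a null set.

## 4. The optimal volume curve in high dimensions

In this section $\alpha$ is fixed and $p\to\infty$, possibly along a subsequence. Let $R_p=\|X_p\|$, where $X_p$ is a point of $\mathbb R^p$.

For $0<\lambda<\infty$, the oddness of $W_\lambda$ allows us to write (1.1) as

$$\rho(\lambda)=\frac1{2\lambda}\int_0^\infty W_\lambda(y)\{\phi(y-2\lambda)-\phi(y+2\lambda)\}\,dy. \tag{4.1}$$

By (3.3), $W_\lambda(y)<y$ for $y>0$, so $\rho(\lambda)<1$. The average in (1.1) exceeds $\Phi(Z+\lambda)$, so $\rho(\lambda)>1/2$.

**LEMMA 4.1.** *Suppose that $p/R_p\to\lambda\in[0,\infty)$. Then $v(C^*,X_p)\to\rho(\lambda)$. Further, if $\mu_p(R_p+h)\to\lambda$ uniformly for bounded $h$, then $\liminf v(C_{\mu_p},X_p)\ge\rho(\lambda)$.*

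**LEMMA 4.2.** *If $R_p/p\to0$, then $v(C^*,X_p)\to1/2$.*

Thus $v(C^*,X_p)\to\rho(\lambda)$ whenever $p/R_p\to\lambda\in[0,\infty]$. A diagonal argument shows that $\rho$ is continuous on $[0,\infty]$. Compactness of this interval then gives

$$\sup_X\big|v(C^*,X)-\rho(p/\|X\|)\big|\to0. \tag{4.2}$$

For the matching lower bound, let $\bar v(C,\tau)$ be the average of $E_\theta v(C,X)$ over $\theta\sim N_p(0,\tau^2I)$. Marginally $X\sim N_p(0,\sigma^2I)$, with $\sigma^2=1+\tau^2$. To minimize $\bar v$ it suffices to minimize the marginal probability of $\{\eta\in C(X)\}$ for each $\eta$.

Given $Y$, the marginal law of $x$ is $N(0,\sigma^2)$, while (2.1) is a constraint under $N(t,1)$. For $\tau>0$, the Neyman–Pearson lemma says to accept when $(x-t)^2-x^2/\sigma^2$ is small, that is, when $|w-t/\tau^2|$ is small. Hence $C_\mu$ with $\mu(t)=t/\tau^2$ minimizes $\bar v(C,\tau)$ among chordwise valid sets.

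Take any sequence $\tau_p\ge0$, and pass to a subsequence on which $\sqrt p/\sigma_p\to\lambda\in[0,\infty]$. Realizing $X/\sigma_p$ as the first $p$ terms of one standard normal sequence, we have $p/\|X\|\to\lambda$ almost surely. So $\bar v(C^*,\tau_p)\to\rho(\lambda)$. It remains to check that

$$\liminf_{p}\ \inf_C\bar v(C,\tau_p)\ge\rho(\lambda).$$

For $\lambda=\infty$ this follows from (2.2). For $\lambda<\infty$ we have $\tau_p\to\infty$ and $\|X\|/\tau_p^2\to\lambda$. It then follows from Lemma 4.1 with $\mu_p(t)=t/\tau_p^2$, and Fatou's lemma. We have proved parts (a) and (b) below.

**THEOREM 4.1.** *Fix $\alpha\in(0,1)$ and let $p\to\infty$.*

(a) *The convergence (4.2) holds. In particular, $C^*$ attains the limit $1/2$ of Theorem 2.1 whenever $\|X\|=o(p)$.*

(b) *With the infimum taken over all chordwise valid sets,*

$$\sup_{\tau\ge0}\Big\{\bar v(C^*,\tau)-\inf_C\bar v(C,\tau)\Big\}\to0 .$$

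(c) *Let $\delta>0$ and $R_p\ge\sqrt p$. For all large $p$, no chordwise valid set with $v(C,\cdot)\le1$ satisfies $v(C,X)\le\rho(p/\|X\|)-\delta$ throughout the shell $R_p\le\|X\|\le(1+\delta)R_p$.*

To prove (c), take $\sigma_p\sqrt p=(1+\delta/2)R_p$. The marginal probability of the shell tends to one. By (a), such a set would satisfy $\bar v(C,\tau_p)\le\bar v(C^*,\tau_p)-\delta+o(1)$, contrary to (b).

Part (a) also shows that $2\log2$ in Theorem 2.1 cannot be replaced by a smaller constant independent of $p$.

## 5. Shrinking in several directions

The bound of Section 2 concerns sets that shrink in one direction at each $\eta$. Because Theorem 3.1 holds at all levels simultaneously, it can be applied in many directions at once.

Split the coordinates into blocks of sizes 3, 4 or 5. Let $S_j^*$ be the pivot of Section 3 for block $j$, and put

$$C^{**}(X)=\Big\{\eta:\sum_jS^*_j(\eta_j,X_j)\le c^2\Big\}.$$

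**COROLLARY 5.1.** *The conclusions of Theorem 3.1 hold for $C^{**}$. Moreover, for fixed $\alpha$ and $k>0$ there is a $\delta>0$ such that $v(C^{**},X)\le e^{-\delta p}$ for all large $p$ and all $\|X\|^2\le kp$.*

PROOF. At $\eta=\theta$ the summands are independent chi-square variables, and each is convex in $X$. This gives exact coverage and convexity. Now replace $\|\eta_j-X_j\|^2$ by $S_j^*$, one block at a time. By Fubini's theorem and Theorem 3.1, no step increases the volume and the first step decreases it.

For a block of size $n$, Theorem 3.1 gives

$$M_n(X_j)=\int\frac{e^{-S_j^*/2}}{(2\pi)^{n/2}}\,d\eta_j=\int_0^\infty\operatorname{vol}\{S_j^*\le a^2\}\,\frac{ae^{-a^2/2}}{(2\pi)^{n/2}}\,da<1 .$$

The pivot is continuous in $X_j$, and $\{S_j^*\le a^2\}\subset\{\|\eta_j\|\le\|X_j\|+a\}$. Two applications of the reverse Fatou lemma show that $M_n$ is upper semicontinuous. Hence there is an $M<1$ such that $M_n\le M$ on $\|X_j\|^2\le10k$ for $n=3,4,5$.

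If $\|X\|^2\le kp$, at least $p/10$ blocks satisfy $\|X_j\|^2\le10k$. Therefore

$$\operatorname{vol}C^{**}(X)\le e^{c^2/2}(2\pi)^{p/2}M^{p/10}.$$

By Stirling's formula, $\operatorname{vol}C^0(X)=e^{c^2/2+o(p)}(2\pi)^{p/2}$. ∎

## 6. Numerical results and comparisons

Shinozaki's set $C_{f_0,g_0}$ uses $f_0(r)=r-b_0r/(a_0+r^2)$, where $a_0\ge b_0$ and $0<b_0\le\min\{4D^2,2(p-2)\}$. The function $g_0\ge f_0$ is determined by equality in (2.1). Table 1 compares Theorem 2.1 with the values he reports at $X=0$ for $a_0=b_0=\min\{4D^2,2(p-2)\}$.

Table 1. Volume ratios and lower bounds when $1-\alpha=0.9$.

| $p$ | 3 | 5 | 10 | 15 | 20 |
|---|---|---|---|---|---|
| Shinozaki (1989), $X=0$ | .758 | .695 | .652 | .631 | .617 |
| Bound $(q/c)^p$, $X=0$ | .723 | .693 | .652 | .631 | .617 |
| Bound (2.2), every $X$ | .687 | .666 | .635 | .618 | .606 |

For $p=10$, 15 and 20, his values agree with the lower bound to three decimals. The gap from Berger's set at the origin is therefore caused by the chordwise coverage criterion, and no choice of $f$ can close it.

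The choice of $f$ does matter farther from the origin.

**LEMMA 6.1.** *Fix $\alpha$. If $p\to\infty$ and $R_p/p^{3/4}\to\infty$, then $v(C_{f_0,g_0},X_p)\to1$ for every permitted choice of $a_0$ and $b_0$.*

Thus, when $p^{3/4}\ll\|X\|\ll p$, these sets asymptotically save nothing, while $C^*$ saves half the volume. The optimality of $C^*$ is asymptotic, and for small $p$ it need not be the smaller set. For example, with $p=3$ in Table 1, $v(C^*,0)$ is about $.79$.

Finally, the acceptance regions for the choice $a_0=b_0=\min\{4D^2,2(p-2)\}$ are not convex for any $\theta\ne0$, provided that $z_0^2=c^2-(p-2)/2>0$. To see this, write the region as $-\tilde B\le w\le\tilde A$, where

$$\tilde A=f_0^{-1}(t)-t+D,\qquad \Phi(\tilde A)+\Phi(\tilde B)=2\Phi(D).$$

Here $f_0(r)=r^3/(b_0+r^2)$. Hence $\tilde A$ and $\tilde B$ are smooth in $(D,b_0)$, with $\partial\tilde A/\partial b_0>0$ and $\partial\tilde B/\partial b_0<0$. At $z=z_0$ the slope of $b_0$ as a function of $z$ jumps from $0$ to $-8z_0$. The slope of $\tilde B$ therefore jumps upward, whereas convexity of the region would require $\tilde B$ to be concave in $z$.

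This answers Shinozaki's question for his tabulated choice. We do not know whether the confidence sets $C^*(X)$ themselves are convex.

## Appendix

**PROOF OF LEMMA 2.1.** The function $e^{y^2/2}\Phi(-y)=\int_0^\infty\phi(h)e^{-hy}dh$ is strictly decreasing. Hence $\Phi(-d)>e^{(D^2-d^2)/2}\Phi(-D)=2\Phi(-D)$. ∎

**PROOF OF LEMMA 3.1.** We count sign changes, as is customary for the convex transform orderings of van Zwet (1964). Suppose that $W_m$ is not convex on $[0,\infty)$. Then, for some line $ky+l$, the function

$$\Delta(y)=\Phi(W_m(y))-\Phi(ky+l)$$

has signs $-,+,-$ at points $0<y_1<y_2<y_3$. Since $W_m$ increases, $k>0$, and so $\Delta(\infty)=0$. Therefore $\Delta'$ has signs $+,-,+$ at points $a_1<a_2<a_3$ with $a_1>y_1$.

Now $\Delta'(y)=\phi(y)e^{-m^2/2}\cosh(my)-k\phi(ky+l)$ has the sign of

$$h(y)=\log\cosh(my)-\tfrac12(1-k^2)y^2+kly+\text{const}.$$

So $h'$ is negative somewhere in $(a_1,a_2)$ and positive somewhere in $(a_2,a_3)$.

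It is also positive somewhere in $[0,a_1)$. Indeed, if $l>0$, then $h'(0)>0$. If $l\le0$, then $\Delta(0)\ge0>\Delta(y_1)$, so $h$ is negative somewhere in $(0,y_1)$, while $h(a_1)>0$.

Thus $h'$ has signs $+,-,+$. This is impossible, because $h'$ is concave on $[0,\infty)$. ∎

**PROOF OF LEMMA 3.2.** Let $0\le m\le m_0$ and $y=x-m$, so that $r=y+L$ and $s=y-L$. Since $r\ge t_+$, the monotonicity in (3.4) gives $r-B(\mu(r))\ge x=r-B(m)$. Hence $m\le\mu(r)$, and

$$my+m^2\le r\mu(r)+\mu(r)^2\le b-\frac{bp}{p+r^2}+\frac{b^2}{p+r^2}\le b. \tag{A.1}$$

Put $\Sigma=r^b+s^b$ and $T_*=(r^b-s^b)/\Sigma$. Then

$$H=\tfrac12\Sigma(1-T_*^2)=s^b(1+T_*). \tag{A.2}$$

For $J(m)=\nu[s,r]$, equation (3.3) gives

$$-J'=r^{b+1}(1-T)-s^{b+1}(1+T)=\Sigma\{L(1-TT_*)+y(T_*-T)\}.$$

By (A.1),

$$\operatorname{artanh}T_*=b\operatorname{artanh}(L/y)\ge bL/y\ge mL=\operatorname{artanh}T.$$

Thus $T\le T_*$, and the concavity of $\tanh$ on $[0,\infty)$ gives $T_*-T\ge(1-T_*^2)L(b/y-m)$. It follows that

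$$-J'\ge2HL(1+b-my). \tag{A.3}$$

Next we show that $HL$ is nonincreasing on $[0,m_0]$. We have

$$-(\log H)'=b\left\{\frac{s^b}{\Sigma}\,\frac{1-T}r+\frac{r^b}{\Sigma}\,\frac{1+T}s\right\}\ge\frac b2\left(\frac{1-T}r+\frac{1+T}s\right)\ge\frac b2\left(\frac1r+\frac1s\right)\ge\frac by .$$

On the other hand, $(\log L)'=T/L\le m\le b/y$.

Finally, (A.1) at $m=m_0$ gives

$$\int_0^{m_0}my\,dm=\frac{m_0}2\left\{m_0(x-m_0)+\frac{m_0^2}3\right\}\le\frac{m_0b}2 .$$

Integrating (A.3), we obtain

$$J(0)-J(m_0)\ge2H(m_0)L(D,m_0)\,m_0(1+b/2)=K. \qquad ∎$$

**PROOF OF LEMMA 3.3.** Here $m_0=\mu_+$. Write $s_0$, $H_0$ and $L_0$ for the values of $s$, $H$ and $L$ at $m_0$.

For $m_0\le m\le\mu_-$ we have $s\ge t_-$, so $s+A(\mu(s))\ge x=s+A(m)$. Hence $m\le\mu(s)\le b/s$. With $\gamma=bL/s$, this gives $T\le\min(\gamma,1)$.

Since $b\ge1$, we also have $(r/s)^b\ge1+2\gamma$, and so $1+T_*\ge(1+2\gamma)/(1+\gamma)$. Therefore

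$$\frac{1+T}{1+T_*}\le\frac{\{1+\min(\gamma,1)\}(1+\gamma)}{1+2\gamma}\le\frac43 .$$

Using (A.2) and the monotonicity of $s$ and $H$, we find

$$\nu[t_-,s_0]=\int_{m_0}^{\mu_-}s^{b+1}(1+T)\,dm\le\frac43H_0\,s_0(\mu_--m_0). \tag{A.4}$$

Because $\mu'\ge-b/(8p)$ and $A'\le2$,

$$\mu_--\mu(s_0)\le\frac b{8p}(s_0-t_-)\le\frac b{4p}(\mu_--m_0).$$

Thus

$$\mu_--m_0\le\frac{4p}{3p+2}\{\mu(s_0)-m_0\}.$$

Since $t\mu(t)$ increases and $t_+=s_0+2L_0$, we have $s_0\{\mu(s_0)-m_0\}\le2L_0m_0$. Substitution in (A.4) gives

$$\nu[t_-,s_0]\le\frac43\cdot\frac{4p}{3p+2}\cdot2H_0L_0m_0=\frac{32K}{9p+6}. \qquad ∎$$

**A representation of the volume ratio.** The remaining proofs use the following setup. Fix $X$ with $\|X\|=R$, and let $\eta=X+\varepsilon$ be uniform on $C^0(X)$. Let $Q$ be the ratio of the $\nu$-measures of the sections of $C(X)$ and $C^0(X)$ on the ray through $\eta$. Polar coordinates give

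$$v(C,X)\ge EQ. \tag{A.5}$$

For $C^*$, Section 3 shows that equality holds and that $0\le Q\le1$.

Let $\xi$ be the coordinate of $\varepsilon$ along $X$ (along any fixed direction if $X=0$), and put $G=c^2-\|\varepsilon\|^2$. Then

$$t^2=R^2+2R\xi+c^2-G,\qquad -w=\frac{R\xi+c^2-G}{t},\qquad D^2=G+w^2,\qquad x=t+w. \tag{A.6}$$

We have $P\{G>h\}=(1-h/c^2)_+^{p/2}$ and $c^2/p\to1$. The direction of $\varepsilon$ is uniform and independent of $G$. Hence $(\xi,G)$ converges in law to independent $N(0,1)$ and $\chi^2_2$ variables $(\xi_\infty,G_\infty)$. By Skorokhod's representation we may take this convergence to be almost sure. The limits below are taken at a fixed sample point.

**PROOF OF LEMMA 4.1.** By (A.6), $x-R_p$ is bounded and

$$D\to D_\infty=\{G_\infty+(\xi_\infty+\lambda)^2\}^{1/2}>0.$$

Write the points of the ray as $(x-h)u$. The density of $\nu$, divided by $x^{p-1}$, tends to $e^{-\lambda h}$ uniformly for bounded $h$. The section of $C^0$ is $|h|\le D$. The indicator of the section of $C_{\mu_p}$ tends to that of $|h-\lambda|\le L(D_\infty,\lambda)$, except possibly at the two endpoints. By Fatou's lemma,

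$$\liminf Q\ge Q_\infty=e^{-\lambda^2}\,\frac{\sinh\{\lambda L(D_\infty,\lambda)\}}{\sinh(\lambda D_\infty)},$$

where $Q_\infty=1$ if $\lambda=0$. By (A.5) and Fatou's lemma again, $\liminf v(C_{\mu_p},X_p)\ge EQ_\infty$.

The function (3.2) satisfies the hypothesis on $\mu_p$. Its sections are intervals, so their endpoints converge and $Q\to Q_\infty$. Bounded convergence gives $v(C^*,X_p)\to EQ_\infty$.

It remains to evaluate $EQ_\infty$ for $\lambda>0$. The variable $D_\infty$ is noncentral chi with three degrees of freedom. Its density is $2\lambda^{-1}e^{-\lambda^2/2}D\phi(D)\sinh(\lambda D)$, so

$$EQ_\infty=\frac2\lambda e^{-3\lambda^2/2}\int_0^\infty D\phi(D)\sinh\{\lambda L(D,\lambda)\}\,dD .$$

Substitute $D=W_\lambda(y)$, for which $\phi(D)\,dD=e^{-\lambda^2/2}\phi(y)\cosh(\lambda y)\,dy$. We get

$$EQ_\infty=\frac{e^{-2\lambda^2}}\lambda\int_0^\infty W_\lambda(y)\phi(y)\sinh(2\lambda y)\,dy,$$

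which is (4.1). ∎

**PROOF OF LEMMA 4.2.** By Theorem 2.1(b) and the reverse Fatou lemma, it suffices to show that $\limsup Q\le1/2$. Let $N=(R_p^2+p)^{1/2}$. By (A.6),

$$t\sim N,\qquad D\sim-w\sim p/N\to\infty,\qquad D+w\to0,\qquad x+D\sim N .$$

The far endpoint of the section is $t_+=x+B$, where $B=B(\mu_+)$ satisfies

$$\Phi(-B)+\Phi(-B-2\mu_+)=2\Phi(-D).$$

Lemma 2.1 gives $(D^2-2\log2)^{1/2}<B<D$. Hence $D-B\to0$ and $t_+\sim N$, so that $\mu_+\ge\{\tfrac12-o(1)\}p/N\to\infty$.

Since $\Phi(-B-2\mu_+)\le e^{-2\mu_+^2}\Phi(-B)$, we obtain $\Phi(-B)/\Phi(-D)\to2$. The relation $\Phi(-y)\sim\phi(y)/y$ now gives $D(D-B)\to\log2$. Therefore

$$\left(\frac{t_+}{x+D}\right)^p=\left(1-\frac{D-B}{x+D}\right)^p\to\frac12,\qquad \frac{(x-D)_+^p}{(x+D)^p}\le e^{-2pD/(x+D)}\to0 .$$

The result follows from $Q\le t_+^p/\{(x+D)^p-(x-D)_+^p\}$. ∎

**PROOF OF LEMMA 6.1.** By (A.6), $D=O(1+p/R_p)=o(R_p)$ and $r=x+D\sim R_p$. In particular, $x>D$ eventually.

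The near endpoint of the section is at most $r-2D$. The far endpoint is $g_0(r)\ge f_0(r)\ge r-4D^2/r$. Using $(1-2D/r)^p\le(1+2pD/r)^{-1}$, we obtain

$$1-Q\le\frac{4pD^2r^{p-2}}{r^p-(r-2D)^p}\le\frac{2D}r+\frac{4pD^2}{r^2}=O\!\left(\frac1{R_p}+\frac p{R_p^2}+\frac{p^3}{R_p^4}\right)\to0 .$$

By (A.5) and Fatou's lemma, $\liminf v(C_{f_0,g_0},X_p)\ge1$. Theorem 3.1 of Shinozaki (1989) states that $v(C_{f_0,g_0},X)<1$ for every $X$, which completes the proof. ∎
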